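\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gr}{{\rm Gr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Inf-Compactness up to a Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when the compactness assumption in the local maximum theorem of Bonnans and Shapiro can be achieved by a parameter-dependent change of the decision variable. For Banach decision spaces and paracompact parameter spaces, this is possible exactly when the truncated objective is $\K\N$-inf-compact at all nearby parameters. The change can be made equi-uniformly continuous, and in separable Hilbert space orthogonal, exactly when the level sets have finite $\eps$-nets depending continuously on the parameter. Bounded covering numbers suffice for this over finite-dimensional parameter spaces, but not in general.
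\end{abstract}

\section{Introduction and Main Results}

Let $\X$ be a Hausdorff topological space, and let $\Y$ be an infinite-dimensional real Banach space with closed unit ball $B$. For a map $\Phi$ from $\X$ to the nonempty subsets of $\Y$ and for $Z\subseteq\X$, put $\Gr_Z(\Phi)=\{(z,y):z\in Z,\ y\in\Phi(z)\}$. A function $u:\Gr_\X(\Phi)\to\overline\R$ determines the value function and the solution multifunction
\[
v(z):=\inf_{y\in\Phi(z)}u(z,y),\qquad \Phi^*(z):=\{y\in\Phi(z):u(z,y)=v(z)\},
\]
and the level sets
\[
F_\lambda(z):=\{y\in\Phi(z):u(z,y)\le\lambda\},\qquad\lambda\in\R.
\]
We call $u$ \emph{lower semi-continuous on $\Gr_\X(\Phi)$} if the graph of each $F_\lambda$ is closed in $\X\times\Y$. A function $\psi:\Y\to\overline\R$ is \emph{inf-compact} if the sets $\{\psi\le\lambda\}$, $\lambda\in\R$, are compact.

\begin{definition}[Feinberg and Kasyanov {\cite[Definition 2]{FK}}]
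The function $u$ is \emph{$\K\N$-inf-compact on $\Gr_Z(\Phi)$} if it is lower semi-continuous at the points of $\Gr_Z(\Phi)$ and has the following property. Whenever $(z_i,y_i)$ is a net in $\Gr_\X(\Phi)$ on which $u$ is bounded above and $z_i\to z\in Z$, the net $(y_i)$ accumulates at a point of $\Phi(z)$.
\end{definition}

We compare three theorems on the continuity of $v$ and the upper semi-continuity of $\Phi^*$ at a point $x\in\X$. Each rests on a different compactness assumption.

Bonnans and Shapiro \cite[Proposition 4.4]{BS} assume that $u$ is finite and continuous on $\X\times\Y$, that $\Gr_\X(\Phi)$ is closed, and that each neighborhood of $\Phi^*(x)$ meets $\Phi(z)$ for all $z$ near $x$. Their compactness assumption is that, for some $\lambda\in\R$,
\begin{itemize}
\item[\textbf{(C)}] there is a compact set $C\subset\Y$ such that $\emptyset\ne F_\lambda(z)\subseteq C$ for all $z$ near $x$.
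\end{itemize}
Berge's maximum theorem for noncompact image sets, due to Feinberg, Kasyanov and Voorneveld \cite[Theorem 1.4]{FKV}, assumes that $\Phi$ is lower semi-continuous and that $u$ is finite, upper semi-continuous, and $\K\N$-inf-compact on $\Gr_\X(\Phi)$.

The local optimum theorem of Feinberg and Kasyanov \cite[Theorem 7]{FK} uses truncations $\Phi_{\lambda,x}$ and $u_{\lambda,x}$, which agree with $F_\lambda$ and $u$ at each $z$ with $F_\lambda(z)\ne\emptyset$. Its compactness assumption is that $u_{\lambda,x}$ is $\K\N$-inf-compact on $\Gr_{\{x\}}(\Phi_{\lambda,x})$.

Example 2 in \cite{FK} shows that the first theorem does not contain the second. In that example $\X=\Y=\ell_1$ and $\Phi(z)=\{z\}$, so (C) fails. However, the substitution $w=y-z$ turns every image set into $\{0\}$, and then (C) holds. This suggests the following question.
\begin{quote}
\emph{Can the gap between condition {\rm(C)} and $\K\N$-inf-compactness always be removed by a change of variables, and how regular can the change be?}
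\end{quote}

\begin{definition}
A \emph{change of variables over} $U\subseteq\X$ is a family $(h_z)_{z\in U}$ of bijections of $\Y$ such that $(z,y)\mapsto h_z(y)$ and $(z,y)\mapsto h_z^{-1}(y)$ are continuous on $U\times\Y$. It is \emph{uniform} if the maps $h_z$ and $h_z^{-1}$, $z\in U$, are uniformly continuous on $\Y$ with a common modulus.
\end{definition}

The transformed problem has image sets $h_z(\Phi(z))$ and objective $u(z,h_z^{-1}(w))$. Its value function is $v$, and its solution sets are $h_z(\Phi^*(z))$. Semi-continuity of $u$ and closedness of the graph of $\Phi$ are preserved. When $\Phi^*(x)$ is compact, the tube lemma shows that the assumption on neighborhoods of $\Phi^*(x)$ and the upper semi-continuity of $\Phi^*$ at $x$ are preserved too. So (C) is the only part of the Bonnans--Shapiro theorem that depends on the choice of variables.

Fix $x\in\X$ and $\lambda\in\R$. The first two theorems use the following assumption.
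\begin{itemize}
\item[\textbf{(A)}] The function $u$ is lower semi-continuous on $\Gr_\X(\Phi)$, and $F_\lambda(z)\ne\emptyset$ for all $z$ near $x$.
\end{itemize}
We say that \emph{{\rm(C)} holds after the change} $(h_z)_{z\in U}$ if $U$ is a neighborhood of $x$ and there is a compact set $C$ with $h_z(F_\lambda(z))\subseteq C$ for all $z\in U$.

\begin{theorem}[Reduction to condition (C)]\label{t1}
Let $\X$ be paracompact and let {\rm(A)} hold. The following statements are equivalent:
\begin{itemize}
\item[(a)] $u_{\lambda,x}$ is $\K\N$-inf-compact on $\Gr_Z(\Phi_{\lambda,x})$ for some neighborhood $Z$ of $x$;
\item[(b)] {\rm(C)} holds after some change of variables.
\end{itemize}
In {\rm(b)} the set $C$ can be chosen to depend only on $\Y$. At the same time, each $h_z$ can be chosen so that $h_z$ and $h_z^{-1}$ are uniformly continuous and $h_z-{\rm id}$ has relatively compact range.
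\end{theorem}

Under the assumptions of \cite[Theorem 1.4]{FKV}, both (A) and (a) hold for every $\lambda>v(x)$. Hence, for continuous $u$ and closed $\Phi$ on these spaces, Berge's theorem for noncompact image sets is the Bonnans--Shapiro theorem in other variables. The local optimum theorem admits no such reduction; see Example~\ref{e1}.

In Theorem~\ref{t1} the modulus of continuity of $h_z$ may depend on $z$. The central result of the paper says when it need not.

\begin{definition}
A set-valued map $F$ has \emph{continuous nets over} $U$ if for each $\eps>0$ there are finitely many continuous maps $f_1,\dots,f_m:U\to\Y$ such that
\[
F(z)\subseteq\{f_1(z),\dots,f_m(z)\}+\eps B,\qquad z\in U.
\]
It has \emph{bounded covering numbers over} $U$ if the same is true without the requirement that the maps $f_i$ be continuous.
\end{definition}

\begin{theorem}[Uniform changes of variables]\label{t2}
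Let {\rm(A)} hold. The following statements are equivalent:
\begin{itemize}
\item[(a)] {\rm(C)} holds after a uniform change of variables;
\item[(b)] {\rm(C)} holds after a change for which the restrictions of the maps $h_z^{-1}$ to $C$ have a common modulus of continuity;
\item[(c)] $F_\lambda$ has continuous nets over some neighborhood of $x$.
\end{itemize}
If $\Y$ is a separable Hilbert space, they are also equivalent to
\begin{itemize}
\item[(d)] {\rm(C)} holds after a change in which every $h_z$ is an orthogonal operator.
\end{itemize}
If $\X$ is paracompact and has finite covering dimension, then {\rm(a)--(c)} are also equivalent to
\begin{itemize}
\item[(e)] statement {\rm(a)} of Theorem~\ref{t1} holds, and $F_\lambda$ has bounded covering numbers over some neighborhood of $x$.
\end{itemize}
\end{theorem}

The bound in (e) is not automatic; see Example~\ref{e2}. The assumption on the dimension cannot be dropped. In Example~\ref{e3} each level set can be rotated into one fixed compact ellipsoid, and yet the Borsuk--Ulam theorem rules out all affine, smooth, and H\"older changes. In a general Banach space, ``uniform'' in (a) cannot be improved to ``bi-Lipschitz,'' let alone to ``linear''; see Example~\ref{e4}.

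The last theorem treats all levels at once. It describes $\K\N$-inf-compact functions by a minorant that does not involve the parameter.

\begin{theorem}[Inf-compact minorants]\label{t3}
Let $\X$ be paracompact and $\Y$ be separable. A function $u$ is $\K\N$-inf-compact on $\Gr_\X(\Phi)$ if and only if it is lower semi-continuous on $\Gr_\X(\Phi)$ and there are a change of variables over $\X$ and an inf-compact function $\psi:\Y\to\overline\R$ such that
\begin{equation}\label{minor}
u(z,y)\ge\psi(h_z(y)),\qquad (z,y)\in\Gr_\X(\Phi).
\end{equation}
\end{theorem}

This theorem fails for every nonseparable $\Y$; see Example~\ref{e5}.

\begin{remark}
The closest earlier results belong to infinite-dimensional topology. Homeomorphisms between compact subsets of linear spaces were extended to the whole space by Klee \cite{Klee}, Renz \cite{Renz}, and Dobrowolski \cite{Dob}, among others. Fiber-preserving results of this kind were developed by Wong \cite{Wong}, Chapman and Wong \cite{CW}, and Sakai \cite{Sakai}. The bare equivalence in Theorem~\ref{t1} is in the same spirit. For separable $\Y$ it follows from Theorem~\ref{t3}, which is a short consequence of the Anderson--Kadec theorem. To our knowledge these works give no control of moduli of continuity, which is the point of Theorem~\ref{t2}. Lemma~\ref{klee} below adapts Klee's trick of two successive shears so that it keeps such control and needs no splitting of $\Y$ into a direct sum.
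\end{remark}

\begin{remark}
Gromov \cite{Gromov} showed that compact metric spaces with bounded diameters and covering numbers embed isometrically in one compact space. Theorem~\ref{t2} and Example~\ref{e3} show what becomes of this principle when the embeddings must move the ambient space and depend continuously on a parameter. The proof of (d) follows the perturbed Gram--Schmidt method of Dixmier and Douady \cite{DD} and Mingo and Phillips \cite{MP}. A related notion of total boundedness in Hilbert modules is studied by Troitsky \cite{Tro}.
\end{remark}

\section{Properties of Families of Compact Sets}

In this section $U$ is a Hausdorff space. A set-valued map $F$ on $U$, possibly with empty values, is called \emph{usco} if its values are compact and $\{z:F(z)\subseteq G\}$ is open for each open $G\subseteq\Y$. We write $t^+=\max\{t,0\}$. The radial retraction of $\Y$ onto $rB$ is denoted by $\rho_r$; it is $2$-Lipschitz.

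The first lemma is standard.

\begin{lemma}\label{net}
Let $F$ have a closed graph in $U\times\Y$. Consider the following property:
\begin{itemize}
\item[{\rm(N)}] if $z_i\to z$ in $U$ and $y_i\in F(z_i)$, then $(y_i)$ accumulates at a point of $F(z)$.
\end{itemize}
This property implies that $F$ is usco. It holds if there are a change of variables over $U$ and a compact set $C$ with $h_z(F(z))\subseteq C$ for all $z\in U$.
\end{lemma}

\begin{proof}
Taking $z_i\equiv z$ in (N) shows that $F(z)$ is compact. Let $G\supseteq F(z)$ be open. If every neighborhood $O$ of $z$ contained a point $z_O$ with some $y_O\in F(z_O)\setminus G$, then the net $(y_O)$ would violate (N).

For the second claim, a subnet of $(h_{z_i}(y_i))$ converges to some $c\in C$. Along it $y_i\to h_z^{-1}(c)$. This limit belongs to $F(z)$ because the graph is closed.
\end{proof}

A \emph{parametrization} is a continuous map $p:U\times\Delta\to\Y$, where $\Delta$ is a compact metric space. We write $p_z=p(z,\cdot)$. The map $z\mapsto p_z\in C(\Delta,\Y)$ is continuous for the supremum norm. We say that $p$ \emph{covers} $F$ if $F(z)\subseteq p_z(\Delta)$ for all $z$. We call $p$ \emph{uniform} if the maps $p_z$ are uniformly bounded and have a common modulus of continuity.

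\begin{lemma}\label{param}
\begin{itemize}
\item[(i)] If $F$ has continuous nets over $U$, then each point of $U$ has a neighborhood over which $F$ is covered by a uniform parametrization.
\item[(ii)] If $U$ is paracompact and $F$ is usco, then $F$ is covered by a parametrization.
\item[(iii)] If $U$ is paracompact, $\dim U\le d<\infty$, and $F$ is usco with bounded covering numbers, then $F$ has continuous nets over $U$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that for $k=0,1,\dots$ there are a compact metric space $J_k$ and a continuous map $f_k:U\times J_k\to\Y$ with
\begin{equation}\label{approx}
F(z)\subseteq f_k(z,J_k)+2^{-k}B,\qquad z\in U.
\end{equation}
Put $\Delta=\prod_kJ_k$ and
\[
p(z,(j_k))=f_0(z,j_0)+\sum_{k\ge0}\rho_{2^{1-k}}\big(f_{k+1}(z,j_{k+1})-f_k(z,j_k)\big).
\]
The series converges uniformly, so $p$ is continuous. Given $y\in F(z)$, choose $j_k$ with $\|y-f_k(z,j_k)\|\le2^{-k}$. The retractions then leave the differences unchanged, and $p(z,(j_k))=y$. Thus $p$ covers $F$.

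(i) Here the sets $J_k$ can be taken finite. If two points of $\Delta$ agree in the coordinates $0,\dots,m$, then their images under $p_z$ are at distance at most $2^{3-m}$. Hence $p$ is uniform over any neighborhood on which $f_0$ is bounded.

(ii) Fix $\eps>0$. For each $a\in U$ choose a finite set $A_a$ with $F(a)\subseteq A_a+\frac\eps2B$. There is an open set $V_a\ni a$ such that $F(z)\subseteq A_a+\eps B$ for $z\in V_a$. By paracompactness, the cover $\{V_a\}$ has an open refinement $\bigcup_{n\ge1}\mathcal W_n$ in which each family $\mathcal W_n$ is disjoint \cite[Section 5.1]{Eng}. Take a locally finite partition of unity $(\phi_n)$ with ${\rm supp}\,\phi_n\subseteq\bigcup\mathcal W_n$, and put $\chi_n=\phi_n/\max_m\phi_m$.

For $W\in\mathcal W_n$ choose $a$ with $W\subseteq V_a$. Let $y_{W,1},y_{W,2},\dots$ be a list of $A_a$ followed by zeros. Define
\[
f_{n,i}(z)=\chi_n(z)\,y_{W,i}\quad\text{for }z\in W\in\mathcal W_n,\qquad f_{n,i}(z)=0\quad\text{for }z\notin\textstyle\bigcup\mathcal W_n.
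\]
These maps are continuous, and near each point all but finitely many of them vanish. So they form a continuous map $f:U\times J\to\Y$, where $J$ is the one-point compactification of $\N^2$ and $f(z,\infty)=0$. For each $z$ some $\chi_n(z)$ equals $1$, and therefore $F(z)\subseteq f(z,J)+\eps B$. This gives (\ref{approx}).

(iii) In the preceding construction the sets $A_a$ can now be chosen with at most $N$ points, where $N$ depends only on $\eps$. By Ostrand's theorem \cite{Ost}, an open cover of a paracompact space of dimension at most $d$ has an open refinement that is a union of $d+1$ disjoint families. So at most $(d+1)N$ of the maps $f_{n,i}$ are nonzero.
\end{proof}

The next two lemmas provide functionals that are small on a given parametrization and depend continuously on $z$. The first is a well-known consequence of the Josefson--Nissenzweig theorem \cite{Jos,Nis}, which states that the dual of an infinite-dimensional Banach space contains a weak$^*$ null sequence of unit vectors.

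\begin{lemma}\label{bio}
There are $b_n\in\Y$ and $b_n^*\in\Y^*$, $n\ge1$, with norms at most $3$, such that $b_n^*(b_n)=1$, $b_n^*(b_m)=0$ for $m\ne n$, and $b_n^*\to0$ weak$^*$.
\end{lemma}

\begin{proof}
Let $(\phi_k)$ be a weak$^*$ null sequence of unit vectors. Suppose that the pairs with indices $i<n$ have been chosen, and let $V={\rm span}\{b_i^*:i<n\}$.

We claim that $\liminf_k{\rm dist}(\phi_k,V)\ge\frac12$. Let $\|\phi_k-\zeta_k\|\le c$ along a subsequence, with $\zeta_k\in V$. We may assume that $\zeta_k\to\zeta$ in norm. Passing to the weak$^*$ limit gives $\|\zeta\|\le c$. Hence $1=\|\phi_k\|\le c+\|\zeta_k\|$ yields $1\le2c$, which proves the claim.

Choose $k$, larger than the indices used before, so that ${\rm dist}(\phi_k,V)>\frac13$ and the functional $b_n^*:=\phi_k-\sum_{i<n}\phi_k(b_i)b_i^*$ satisfies $\|b_n^*-\phi_k\|\le1/n$. Then $b_n^*(b_i)=0$ for $i<n$. The norm of $b_n^*$ on $\bigcap_{i<n}\ker b_i^*$ equals ${\rm dist}(\phi_k,V)$. So this subspace contains a vector $b_n$ with $b_n^*(b_n)=1$ and $\|b_n\|\le3$.
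\end{proof}

The \emph{path through} a sequence $(q_j)_{j\ge1}$ in a normed space is the continuous map on $[1,\infty)$ given by
\[
q(j+s)=\cos(\pi s/2)\,q_j+\sin(\pi s/2)\,q_{j+1},\qquad 0\le s\le1.
\]

\begin{lemma}\label{escape}
Let $p$ be a parametrization, let $\eta>0$, and let $\beta$ be the path through a weak$^*$ null sequence in $\Y^*$. There is a continuous function $t:U\to[1,\infty)$ such that $|\beta(t(z))(y)|\le\eta$ for all $z\in U$ and $y\in p_z(\Delta)$.
\end{lemma}

\begin{proof}
The functionals $\beta(t)$ are bounded, and they tend to $0$ uniformly on compact sets as $t\to\infty$. So each $q\in C(\Delta,\Y)$ has a neighborhood $O_q$ and a number $T_q\ge1$ such that $|\beta(t)\circ q'|\le\eta$ for all $q'\in O_q$ and $t\ge T_q$. Glue the constants $T_q$ into a continuous function $T$ by a partition of unity on the metric space $C(\Delta,\Y)$. For each $q'$ there is $q$ with $q'\in O_q$ and $T(q')\ge T_q$. Put $t(z)=T(p_z)$.
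\end{proof}

We call a change of variables \emph{adapted to} a parametrization $p$ if the following two conditions hold:
\begin{itemize}
\item for each $z$, the maps $h_z$ and $h_z^{-1}$ are uniformly continuous and $h_z-{\rm id}$ has relatively compact range;
\item if $p$ is uniform, then the change is uniform.
\end{itemize}
Put $c_n=2^{-n}/10$ and $\eta_n=2^{-n-2}c_n$ for $n\ge1$.

\begin{lemma}\label{klee}
Let $p$ be a parametrization and $K_z=p_z(\Delta)$. Let $e_n:U\to\Y$ and $e_n^*:U\to\Y^*$, $n\ge1$, be norm continuous maps with norms at most $5$. Suppose that, for each $z$, the system $(e_n(z),e_n^*(z))$ is biorthogonal and $|e_n^*(z)(y)|\le\eta_n$ for all $y\in K_z$ and $n\ge1$. Then there is a change of variables adapted to $p$ such that
\[
h_z(K_z)\subseteq\Big\{\sum_nt_ne_n(z):|t_n|\le2^{-n}\Big\},\qquad z\in U.
\]
\end{lemma}

\begin{proof}
We first record the position of a point $y\in K_z$ in the directions $e_n(z)$. We then recover $y$ from this record and subtract it.

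\emph{Step 1: recording.} Split $\N$ into infinite sets $I_1,I_2,\dots$ with $\min I_k\ge k$. Choose $\xi_n\in\Delta$ so that each set $\{\xi_n:n\in I_k\}$ is dense in $\Delta$. For $n\in I_k$ put
\[
f_n(z)=p_z(\xi_n),\qquad \varphi_n(z,y)=\big(2^{-k}-\|y-f_n(z)\|\big)^+.
\]
Define
\[
g_z(y)=y+\sum_nc_n\varphi_n(z,y)e_n(z).
\]
The sum is jointly continuous and is $\frac12$-Lipschitz in $y$. Hence $g_z$ is a bijection, and $g_z$ and $g_z^{-1}$ are $2$-Lipschitz. For $y=g_z^{-1}(w)$ we have $\|g_{z'}^{-1}(w')-y\|\le2\|w'-g_{z'}(y)\|$, so the inverse is jointly continuous. Thus $(g_z)$ is a uniform change of variables.

\emph{Step 2: reading the record.} For $n\in I_k$ and $w\in\Y$ put
\[
\theta_n(z,w)=\min\Big\{1,\big(c_n^{-1}e_n^*(z)(w)-2^{-k-2}\big)^+\Big\}.
\]
Let $y\in K_z$ and $w=g_z(y)$. Then $c_n^{-1}e_n^*(z)(w)$ differs from $\varphi_n(z,y)$ by at most $\eta_n/c_n\le2^{-k-2}$. Therefore
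\begin{align}
\theta_n(z,w)>0&\ \Longrightarrow\ \|y-f_n(z)\|<2^{-k},\label{r1}\\
\|y-f_n(z)\|\le2^{-k-2}&\ \Longrightarrow\ \theta_n(z,w)\ge2^{-k-2}.\label{r2}
\end{align}
Define
\[
\sigma_k(z,w)=\sum_{n\in I_k}2^{-n}\theta_n(z,w),\qquad
\delta_k(z)=\min_{\xi\in\Delta}\sigma_k\big(z,g_z(p_z(\xi))\big).
\]
Both functions are continuous. By (\ref{r2}) and the density of the points $\xi_n$, we have $\delta_k(z)>0$.

\emph{Step 3: subtracting.} Let $N_z=\bigcap_n\ker e_n^*(z)$. For $y\in K_z$ put
\[
R_zy=y-\sum_ne_n^*(z)(y)\,e_n(z)\in N_z.
\]
The series converges uniformly, and its sum has norm at most $1$. If $y,y'\in K_z$ and $\|y-y'\|\le2^{-k}$, then
\begin{equation}\label{gam}
\|R_zy-R_zy'\|\le2^{-k}+25k\,2^{-k}+\sum_{n>k}10\eta_n\le27k\,2^{-k}=:\gamma_k.
\end{equation}
For $w\in\Y$ define
\[
P_k(z,w)=\frac{\sum_{n\in I_k}2^{-n}\theta_n(z,w)\,R_zf_n(z)}{\max\{\delta_k(z),\sigma_k(z,w)\}}
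\]
and
\[
r_z(w)=P_1(z,w)+\sum_{k\ge1}\rho_{\gamma_k+\gamma_{k+1}}\big(P_{k+1}(z,w)-P_k(z,w)\big).
\]
The maps $z\mapsto R_zf_n(z)$ are continuous, with norms at most $\|p_z\|+1$. So each $P_k$ is continuous. Since $\sum_k\gamma_k<\infty$, the map $(z,w)\mapsto r_z(w)$ is continuous too.

The vector $r_z(w)$ lies in $N_z$, and it does not change when a vector of $N_z$ is added to $w$. Hence $S_z(w)=w-r_z(w)$ has the inverse $w\mapsto w+r_z(w)$. So $h_z:=S_z\circ g_z$ is a change of variables.

Let $y\in K_z$ and $w=g_z(y)$. Then $\sigma_k(z,w)\ge\delta_k(z)$, so $P_k(z,w)$ is a countable convex combination of the vectors $R_zf_n(z)$, $n\in I_k$. By (\ref{r1}) and (\ref{gam}), $\|P_k(z,w)-R_zy\|\le\gamma_k$. The retractions therefore leave the differences unchanged, and $r_z(w)=R_zy$. Consequently,
\[
h_z(y)=\sum_n\big(c_n\varphi_n(z,y)+e_n^*(z)(y)\big)e_n(z),
\]
and the $n$-th coefficient has absolute value at most $2c_n\le2^{-n}$.

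\emph{Step 4: the change is adapted.} Let $p$ be uniform. For each $k$ there is a finite set $I\subset I_k$ such that $\{f_n(z):n\in I\}$ is a $2^{-k-2}$-net of $K_z$ for every $z$. By (\ref{r2}),
\[
\inf_z\delta_k(z)\ge2^{-\max I}\,2^{-k-2}>0.
\]
Each $\theta_n(z,\cdot)$ is bounded by $1$ and is $5/c_n$-Lipschitz. So the numerator and the denominator of $P_k(z,\cdot)$ have bounds and moduli of continuity that do not depend on $z$. Hence the maps $P_k(z,\cdot)$, $z\in U$, have a common modulus of continuity. By uniform convergence, so do the maps $r_z$. Thus $(h_z)$ is uniform. For arbitrary $p$, the same argument at a single $z$ shows that $h_z$ and $h_z^{-1}$ are uniformly continuous.

Finally, $g_z-{\rm id}$ takes values in the compact set $\{\sum t_ne_n(z):|t_n|\le c_n\}$. Each $P_k(z,\cdot)$ takes values in the closed convex hull of the compact set $\{0\}\cup R_zK_z$. So $r_z$ is a uniform limit of maps with relatively compact range. It follows that $h_z-{\rm id}=(g_z-{\rm id})-r_z\circ g_z$ has relatively compact range.
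\end{proof}

The cube in Lemma~\ref{klee} moves with $z$. Applying the lemma twice removes this dependence.

\begin{proposition}\label{main}
There is a compact set $Q\subset\Y$ with the following property. For every $U$ and every parametrization $p:U\times\Delta\to\Y$, there is a change of variables over $U$, adapted to $p$, such that $h_z(p_z(\Delta))\subseteq Q$ for all $z\in U$.
\end{proposition}

\begin{proof}
Renumber the system of Lemma~\ref{bio} as $(b_{n,j},b_{n,j}^*)$, $n\ge0$, $j\ge1$. Put
\[
Q=\Big\{\sum_jt_jb_{0,j}:|t_j|\le2^{-j}\Big\}.
\]
For $n\ge1$ let $\beta_n$ and $\beta_n^*$ be the paths through $(b_{n,j})_j$ and $(b_{n,j}^*)_j$. Their norms are at most $3\sqrt2<5$. Moreover, $\beta_n^*(t)(\beta_n(t))=1$, and $\beta_n^*(t)(\beta_m(t'))=0$ for $m\ne n$ and all $t,t'$.

Lemma~\ref{escape} gives continuous functions $\tau_n:U\to[1,\infty)$ such that $|\beta_n^*(\tau_n(z))|\le\eta_n$ on $p_z(\Delta)$. Apply Lemma~\ref{klee} with $e_n(z)=\beta_n(\tau_n(z))$ and $e_n^*(z)=\beta_n^*(\tau_n(z))$, and call the resulting change $(h_z')$.

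The maps $p_z':=h_z'\circ p_z$ form a parametrization, which is uniform if $p$ is. Every functional $b_{0,j}^*$ vanishes on $p_z'(\Delta)$. So Lemma~\ref{klee} applies to $p'$ and the constant system $(b_{0,j},b_{0,j}^*)$. It gives a change $(h_z'')$ with $h_z''(p_z'(\Delta))\subseteq Q$. The composition $h_z=h_z''\circ h_z'$ is adapted to $p$.
\end{proof}

\section{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{t1}]
By (A), the map $F_\lambda$ has a closed graph and agrees with $\Phi_{\lambda,x}$ near $x$. Also, $u$ is lower semi-continuous at each point of this graph. Hence (a) means that $F_\lambda$ has property (N) over some neighborhood of $x$. By Lemma~\ref{net}, (b) implies (a).

Let (a) hold. Since $\X$ is regular, $F_\lambda$ is usco on a closed neighborhood $U$ of $x$, and $U$ is paracompact. By Lemma~\ref{param}(ii), a parametrization covers $F_\lambda$ over $U$. Proposition~\ref{main} gives (b) with $C=Q$, together with the additional properties of $h_z$.
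\end{proof}

\begin{remark}
For an arbitrary Hausdorff space $\X$, statement (b) of Theorem~\ref{t1} holds if and only if, near $x$, the map $F_\lambda$ is contained in a continuous map $G$ with nonempty compact values. For necessity take $G(z)=h_z^{-1}(C)$. For sufficiency apply Lemma~\ref{param}(ii) to the map $K\mapsto K$ on the space of nonempty compact subsets of $\Y$ with the Hausdorff metric. Then compose with $G$ and use Proposition~\ref{main}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{t2}]
Clearly (d) implies (a), and (a) implies (b). If (b) holds and $y_1,\dots,y_m$ is a sufficiently fine net of $C$, then the maps $f_i(z)=h_z^{-1}(y_i)$ form a continuous $\eps$-net for $F_\lambda$. So (b) implies (c). Lemma~\ref{param}(i) and Proposition~\ref{main} show that (c) implies (a).

Let $\X$ be paracompact and finite-dimensional. Statements (a) and (c) imply (e) by Theorem~\ref{t1}. If (e) holds, then Lemmas~\ref{net} and~\ref{param}(iii), applied on a small closed neighborhood of $x$, give (c).

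It remains to derive (d) from (c) when $\Y$ is a Hilbert space with an orthonormal basis $(e_j)_{j\ge1}$. Let $F_\lambda$ have continuous nets over a neighborhood $U$ of $x$. A continuous $1$-net is bounded near $x$, so we may assume that $\bigcup_{z\in U}F_\lambda(z)$ is bounded. For each $m$ fix a continuous $1/m$-net. Let $q_1,q_2,\ldots:U\to\Y$ be a sequence in which each member of these nets and each constant map $e_j$ occurs infinitely often.

We construct continuous maps $a_n:U\to\Y$ such that $(a_n(z))$ is orthonormal and
\begin{equation}\label{gs}
{\rm dist}\big(q_n(z),\,{\rm span}\{a_1(z),\dots,a_n(z)\}\big)\le1/n,\qquad z\in U.
\end{equation}
Given $a_1,\dots,a_{n-1}$, let $\Pi_z$ be the orthogonal projection onto the orthogonal complement of $\{a_1(z),\dots,a_{n-1}(z)\}$. The path through $(e_j)$ consists of unit vectors. Lemma~\ref{escape}, with a finite set $\Delta$, therefore gives a continuous map $b:U\to\Y$ with $\|b(z)\|=1$ and
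\[
|\langle b(z),\Pi_zq_n(z)\rangle|\le\frac1{2n},\qquad |\langle b(z),a_i(z)\rangle|\le\frac1{2n}\quad(i<n).
\]
The vector $y_n(z)=\Pi_z\big(q_n(z)+b(z)/n\big)$ is nonzero, because
\[
\langle y_n(z),b(z)\rangle\ge-\frac1{2n}+\frac1n\Big(1-\frac{n-1}{4n^2}\Big)>0.
\]
Put $a_n(z)=y_n(z)/\|y_n(z)\|$. Then $q_n(z)+b(z)/n$ lies in the span of $a_1(z),\dots,a_n(z)$, and (\ref{gs}) holds.

Each $e_j$ occurs infinitely often among the $q_n$, so $(a_n(z))$ is an orthonormal basis. Let $T_z$ be the orthogonal operator with $T_ze_n=a_n(z)$. The map $(z,y)\mapsto T_zy$ is continuous, since the $T_z$ are isometries and each $a_n$ is continuous. The identity
\[
\|T_{z'}^{-1}y'-T_z^{-1}y\|=\|y'-T_{z'}T_z^{-1}y\|
\]
shows that the inverse is jointly continuous too. Put $h_z=T_z^{-1}$.

For each $m$ choose $N$ so that every member of the $1/m$-net occurs as some $q_n$ with $m\le n\le N$. By (\ref{gs}),
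\[
\bigcup_{z\in U}h_z(F_\lambda(z))\subseteq{\rm span}\{e_1,\dots,e_N\}+\tfrac2mB.
\]
The set on the left is bounded, and $m$ is arbitrary. Hence this set is relatively compact.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
The function $u$ is $\K\N$-inf-compact on $\Gr_\X(\Phi)$ if and only if every $F_\lambda$ has a closed graph and property (N) over $\X$; cf.\ \cite[Remark 1]{FK}. Inequality (\ref{minor}) gives $h_z(F_\lambda(z))\subseteq\{\psi\le\lambda\}$. So the ``if'' part follows from Lemma~\ref{net}.

Conversely, let $u$ be $\K\N$-inf-compact. Then $F_1,F_2,\dots$ are usco. By the Anderson--Kadec theorem \cite{And,Kad}, every separable infinite-dimensional Banach space is homeomorphic to $\R^\N$. Since the assertion is topological, we may replace $\Y$ with $\R^\N$.

For $n,k\ge1$, the function $z\mapsto\sup\{|y_n|:y\in F_k(z)\}$, with $\sup\emptyset=0$, is locally bounded. A partition of unity gives it a continuous majorant $M_{n,k}$. We may assume that $M_{n,k}\ge M_{n,k-1}+1$, where $M_{n,0}=0$.

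Let $\phi_{n,z}$ be the odd homeomorphism of $\R$ that maps $M_{n,k}(z)$ to $k$ for all $k\ge0$ and is affine between these points. Both $\phi_{n,z}(t)$ and $\phi_{n,z}^{-1}(t)$ are jointly continuous in $(z,t)$. Hence $h_z(y)=(\phi_{n,z}(y_n))_n$ is a change of variables, and
\[
h_z(F_k(z))\subseteq C_k:=[-k,k]^\N.
\]
Put $\psi=-\infty$ on $C_1$, $\psi=k$ on $C_{k+1}\setminus C_k$, and $\psi=+\infty$ elsewhere. Each level set of $\psi$ is one of the compact sets $C_k$. If $y\in\Phi(z)$ and $h_z(y)\notin C_k$, then $u(z,y)>k$. This proves (\ref{minor}).
\end{proof}

\section{Examples and Counterexamples}

In Examples~\ref{e1}--\ref{e4} we take $u\equiv0$ and $\lambda=1$, so that $F_\lambda=\Phi$. Assumption (A) holds in each of them.

The first example shows that the local optimum theorem cannot be reduced to the Bonnans--Shapiro theorem. Thus the neighborhood $Z$ in Theorem~\ref{t1} cannot be replaced with $\{x\}$.

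\begin{example}\label{e1}
Let $\X=[0,1]$, $\Phi(z)=zB$, and $x=0$. The function $u$ is $\K\N$-inf-compact on $\Gr_{\{0\}}(\Phi)$, and $0\in\Phi^*(z)$ for all $z$. So \cite[Theorem 7]{FK} applies. For $z>0$ the set $\Phi(z)$ is closed and not compact. No homeomorphism of $\Y$ maps it into a compact set.
\end{example}

In the second example a change of variables exists, but no uniform one does, although $\X\subset\R$.

\begin{example}\label{e2}
Let $\Y=\ell_2$ with its standard basis $(e_j)$. For each $k\ge1$ choose a sequence $(z_{k,n})_n$ in $(\frac1{k+1},\frac1k)$ that increases strictly to $\frac1k$. Let $\X$ consist of these points and $x=0$. Put
\[
\Phi(0)=\{0\},\qquad\Phi(z_{k,n})=\{0,e_1/k,\dots,e_n/k\}.
\]
The map $\Phi$ is continuous and compact-valued, so Theorem~\ref{t1} applies. Covering $\Phi(z_{k,n})$ takes $n+1$ balls of radius $1/(3k)$. Hence the covering numbers are unbounded over every neighborhood of $0$.
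\end{example}

The third example shows that bounded covering numbers are not sufficient over infinite-dimensional parameter spaces. It satisfies the assumptions of the classical theorem of Berge, and its image sets are convex and depend on the parameter in a Lipschitz way.

\begin{example}\label{e3}
Let $\Y=\ell_2$, let $\X$ be the Hilbert space of Hilbert--Schmidt operators on $\ell_2$, and let $\Phi(A)=A(B)$. These sets are convex and compact, and $\Phi$ is $1$-Lipschitz for the Hausdorff metric. So Theorem~\ref{t1} applies at every point.

If $\|A\|_\X\le R$, then the $n$-th singular value of $A$ is at most $R/\sqrt n$. Extend the left singular vectors of $A$ to an orthonormal basis, and number it so that the $n$-th singular vector has index at most $2n$. This gives an orthogonal operator that maps $\Phi(A)$ into the compact ellipsoid
\[
\Big\{y\in\ell_2:\sum_mm\,y_m^2\le2R^2\Big\}.
\]
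In particular, $\Phi$ has bounded covering numbers over bounded sets.

Nevertheless, $\Phi$ does not have continuous nets over any nonempty open set $U$. Choose an operator $A_0$ of finite rank and $\delta>0$ so that $U$ contains the closed $\delta$-ball around $A_0$. For a unit vector $e\in\ker A_0$ put
\[
A_e=A_0+\delta\langle\cdot,e\rangle e\in U.
\]
Then $A_{-e}=A_e$ and $\delta e=A_ee\in\Phi(A_e)$. Let $f_1,\dots,f_m:U\to\Y$ be continuous. On the unit sphere of an $(m+1)$-dimensional subspace of $\ker A_0$, the map
\[
e\mapsto\big(\langle f_1(A_e),e\rangle,\dots,\langle f_m(A_e),e\rangle\big)\in\R^m
\]
is continuous and odd. By the Borsuk--Ulam theorem it vanishes at some $e$. Then $\|\delta e-f_i(A_e)\|\ge\delta$ for all $i$. So there is no continuous $\delta/2$-net.

Now take any change of variables over a nonempty open set $U$ that maps all the sets $\Phi(A)$, $A\in U$, into a compact set $C$. The sets
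\[
E_m=\big\{A\in U:\|h_A^{-1}(w)-h_A^{-1}(w')\|\le m\|w-w'\|^{1/m}\text{ for all }w,w'\in C\big\}
\]
are closed in $U$. By the implication (b)$\Rightarrow$(c) of Theorem~\ref{t2}, they have empty interiors. By Baire's theorem, for all $A$ in a dense $G_\delta$ subset of $U$ the map $h_A^{-1}$ is not H\"older continuous on $C$. For such $A$ it is neither affine, nor of class $C^1$, nor locally Lipschitz.
\end{example}

The fourth example shows that Theorem~\ref{t2}(a) cannot be improved to bi-Lipschitz changes, even if the Lipschitz constants may depend on $z$. It uses two results of Godefroy and Kalton \cite[Proposition 5.1 and Theorem 5.3]{GK}:
\begin{itemize}
\item[(GK1)] The Lipschitz-free space over a finite-dimensional normed space $E$ has the metric approximation property. Hence each $L$-Lipschitz map from $E$ to a Banach space is a pointwise limit of $L$-Lipschitz maps with finite-dimensional range.
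\item[(GK2)] A Banach space has the bounded approximation property if its identity can be approximated, uniformly on compact sets, by maps with finite-dimensional range and a common Lipschitz constant.
\end{itemize}
Spaces built from an increasing chain of finite-dimensional subspaces are used in a similar way by Godefroy and Ozawa \cite{GO}.

\begin{example}\label{e4}
Let $W$ be a separable reflexive space without the approximation property \cite{Enf}. Let $W_1\subset W_2\subset\cdots$ be finite-dimensional subspaces with dense union, and let $\Y=(\sum_nW_n)_{\ell_2}$. Denote the coordinate embeddings by $J_n:W_n\to\Y$ and the coordinate projections by $\pi_n:\Y\to W_n\subset W$. Let $\X=B^\N$ with the product topology, and put
\[
\Phi(z)=\{0\}\cup\{2^{-k}z_k:k\ge1\}.
\]
The maps $0$ and $z\mapsto2^{-k}z_k$, $k\le m$, form a continuous $2^{-m}$-net. So (C) holds after a uniform change of variables.

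Suppose that (C) holds at some point after a change in which each $h_z$ is bi-Lipschitz. By Baire's theorem there is $L$ such that $h_z$ and $h_z^{-1}$ are $L$-Lipschitz for all $z$ in a nonempty open set. For some $k_0$, this set contains all $z$ whose first $k_0$ coordinates take certain fixed values.

Let $D\subset\bigcup_nW_n$ be a set of $m$ points, with $0\in D$ and all norms at most $R$, where $R>0$. Put $s=2^{-k_0-m}/R$. For each $n$ with $D\subset W_n$, the open set above contains a point $z$ with $sJ_nD\subseteq\Phi(z)$. The map $H_n(y)=s^{-1}h_z(sy)$ and its inverse are $L$-Lipschitz. Also $H_n(J_nD)\subseteq s^{-1}C$, and this compact set does not depend on $n$.

Given $\eps>0$, let $P$ be the projection of $\Y$ onto so many initial summands that $\|Py-y\|\le\eps$ on $s^{-1}C$. Put $E=P\Y$. Take a free ultrafilter $\mathcal U$ on $\N$, and define
\[
\alpha(w)=\lim_{\mathcal U}PH_n(J_nw)\quad\Big(w\in\bigcup_nW_n\Big),\qquad
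\beta(y)=\text{weak-}\lim_{\mathcal U}\pi_nH_n^{-1}(y)\quad(y\in E).
\]
The sequences are bounded because $H_n(0)\in s^{-1}C$. The limits exist because $\dim E<\infty$ and $W$ is reflexive. Both maps are $L$-Lipschitz, and $\alpha$ extends to a map $W\to E$. For $w\in D$,
\[
\|\beta(\alpha(w))-w\|\le L\lim_{\mathcal U}\|\alpha(w)-H_n(J_nw)\|\le L\eps.
\]
By (GK1), we may replace $\beta$ with an $L$-Lipschitz map of finite-dimensional range, at the cost of a further error $\eps$ on $\alpha(D)$. Since $D$ and $\eps$ are arbitrary, the identity of $W$ is approximated uniformly on compact sets by $L^2$-Lipschitz maps with finite-dimensional range. By (GK2), this contradicts the choice of $W$.
\end{example}

The last example shows that Theorem~\ref{t3} holds only for separable $\Y$, although Theorem~\ref{t1} holds for all $\Y$.

\begin{example}\label{e5}
Let $\Y$ be nonseparable and $\X=\Y^\N$. Put
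\[
\Phi(z)=\{z_k:k\ge1\},\qquad u(z,y)=\min\{k:z_k=y\}.
\]
The graph of each $F_\lambda$ is a finite union of graphs of continuous maps. So $u$ is $\K\N$-inf-compact on $\Gr_\X(\Phi)$. The set $\Gr_\X(\Phi)$ is dense in $\X\times\Y$, since a remote coordinate of $z$ can be replaced with any given $y$.

Suppose that (\ref{minor}) holds over some nonempty open set $U\subseteq\X$. The set $\{\psi<+\infty\}$ is $\sigma$-compact, so its closure $S$ is separable. We have $h_z(y)\in S$ on the dense subset $\Gr_U(\Phi)$ of $U\times\Y$, and hence on all of $U\times\Y$. Thus $\Y=h_z(\Y)\subseteq S$, which is a contradiction.
\end{example}

\end{document}
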